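# SMOOTH FACTORIZATIONS OF CONVEX NEURAL NETWORKS: BURER-MONTEIRO IS UNIVERSAL, AND RELU FORCES A GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Burer-Monteiro factorization turns the convex programs of linear and gated ReLU networks into smooth problems whose second-order stationary points are optimal at sufficient width. We ask whether any change of variables does this for ReLU networks. We allow every twice continuously differentiable parametrization that contains the zero network and never underestimates weight decay. It may depend on the inputs, but not on the loss or the regularization strength. We measure it by the worst ratio, over convex losses, between a second-order stationary value and the optimum.

Every such parametrization with $k$ parameters is matched by a Burer-Monteiro factorization with $k^2$ parameters. Ratio one is attainable exactly when the dual ball of the regularizer is a spectrahedron. For two-layer ReLU perceptrons, this fails at every size if and only if two inputs form an angle strictly between $0^\circ$ and $120^\circ$. On $n$ whitened samples, ratio $\sqrt2$ is attainable at polynomial size, and every smaller constant needs $e^{\Omega(n)}$ parameters. On worst-case data, the best ratio at polynomial size is $\sqrt n$ up to a logarithm. Both lower bounds hold on scalar-output problems that linear-size convex programs solve, exactly in the first case and within a constant factor in the second.

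## 1 INTRODUCTION

Training a wide two-layer network with weight decay is equivalent to a convex program (Pilanci & Ergen, 2020; Sahiner et al., 2021; 2022). Linear and gated ReLU activations lead to nuclear norms. ReLU leads to nuclear norms whose left factors are confined to polyhedral cones.

Sahiner et al. (2024) applied the Burer-Monteiro (BM) factorization to these programs, aiming to combine cheap local iterations with the guarantees of convexity. In the linear and gated cases the factorized problem is smooth, and at sufficient width the gradient or the Hessian exposes every suboptimal point. In the ReLU case the cone constraints remain, and testing optimality requires cone-constrained PCA, which is NP-hard.

A better factorization might remove this obstacle. One could square variables to enforce signs, optimize over a manifold, add layers, or change the penalty. A counterexample for one parametrization says nothing about the others.

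We treat all smooth choices at once. When a network has a neuron at zero, its optimality depends on whether any new neuron would help. A smooth factorization must decide this from the eigenvalues of a Hessian, and that Hessian is affine in the residual. The design problem thus becomes one of approximating the dual regularizer by the largest eigenvalue of a matrix pencil. We solve this approximation problem for ReLU networks in three regimes.

### 1.1 CONTRIBUTIONS

All statements concern the smooth factorizations of Definition 2.1 and the worst case over convex losses.

- We prove that BM is universal among them, up to squaring the number of parameters (Theorem 3.1).
- We show that a convex ReLU program has a factorization without spurious second-order points exactly when it equals a program with ordinary nuclear norms. For perceptrons we list all datasets on which this happens (Theorem 3.2, Corollary 3.2.1).
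- We find a sharp threshold of $\sqrt2$ on whitened data, and show that crossing it takes exponential size (Theorem 3.3). The proof uses a comparison inequality for random matrices of exponentially large order.
- We show that on worst-case data, no factorization with $k$ parameters beats a linear network on suitable fixed features by more than a factor $O(\sqrt{\log 2k})$ (Theorem 3.5).
- We transfer the lower bounds to certain CNN and self-attention problems, to nonzero networks, and to approximate stationary points.

### 1.2 RELATED WORK

**Burer-Monteiro factorization.** The method is due to Burer & Monteiro (2003). The optimality of rank-deficient solutions goes back to Bach et al. (2008) and Journée et al. (2010). Part (b) of Theorem 3.1 combines that argument with the relative optimality bound of Sahiner et al. (2024). Ouyang et al. (2025) and McRae & Zhang (2026) study how much width the standard nuclear-norm factorization needs.

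**Smooth parametrizations.** Hoff (2017) and Poon & Peyré (2021) construct smooth factorizations of sparse penalties. The closest work to ours is by Levin et al. (2022). They characterize when a given parametrization sends second-order points to stationary points, and show that several multilinear ones fail. We use their viewpoint, but optimize over the parametrization and allow approximation.

**Convex neural networks.** Mishkin et al. (2022) and Kim & Pilanci (2024) analyze gated and subsampled relaxations. For the standard ReLU parametrization on orthogonal data, Boursier et al. (2025) show that exponential width is needed for most activation regions to contain a global minimum. Theorem 3.3 gives an exponential bound on the same kind of data for every smooth factorization.

**Spectrahedra and random matrices.** Algebraic obstructions to spectrahedrality are classical (Helton & Vinnikov, 2007). So is the difficulty of embedding $\ell_1$ into small operator norms (Tomczak-Jaegermann, 1974). We use both ideas. Lower bounds for general semidefinite lifts (Lee et al., 2015; Kothari & Lin, 2026) cannot give our separations, because our instances have small lifts. Lemma 3.4 is a universality statement in the spirit of Brailovskaya & van Handel (2024), adapted to matrices of order $e^{\Theta(n)}$. Its proof uses the standard three-term decomposition of multiplication operators (Hora & Obata, 2007).

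## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms, $(\cdot)_+$ for the ReLU, and $\lambda_-=(-\lambda)_+$. There are $n$ samples and $c$ outputs. A *loss* $F$ is a nonnegative, convex, twice continuously differentiable function of the training outputs. Proofs are in the Appendix.

### 2.1 TWO-LAYER NEURAL NETWORKS AS CONVEX PROGRAMS

Let $\Omega(Z)$ be the least weight decay $\frac12\sum_j(\|w_{1j}\|^2+\|w_{2j}\|^2)$ of a network of any width with training outputs $Z$. Its unit ball is the convex hull of the outputs of single neurons whose two weights have norm at most one. This ball is compact and symmetric. Training is the convex problem

$$p^*=\min_Z F(Z)+\beta\,\Omega(Z),\qquad \beta>0. \tag{1}$$

The dual seminorm is $\Omega^*(\Lambda)=\max\{\langle\Lambda,Z\rangle:\Omega(Z)\le1\}$. For a ReLU multi-layer perceptron (MLP) with two layers and data $X\in\mathbb R^{n\times d}$,

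$$\Omega^*(\Lambda)=\max_{\|u\|\le1}\|\Lambda^\top(Xu)_+\|. \tag{2}$$

Enumerating the activation patterns $D_j$ gives

$$\Omega^*(\Lambda)=\max_{j\le P}\ \max_{u\in K_j,\ \|u\|\le1}\|\Lambda^\top M_ju\|, \tag{3}$$

where $M_j=D_jX$ and $K_j=\{u:(2D_j-I)Xu\ge0\}$. We call (1) a *convex ReLU program* whenever $\Omega^*$ has the form (3) for some matrices $M_j$ and polyhedral cones $K_j$. This includes subsampled programs. Dropping the cones gives the gated program, whose penalty is a sum of nuclear norms.

### 2.2 SMOOTH FACTORIZATIONS AND THE BURER-MONTEIRO FACTORIZATION

**Definition 2.1.** A *smooth factorization of $\Omega$ with $k$ parameters* consists of a $k$-dimensional smooth manifold without boundary and $C^2$ maps $\phi$ (the outputs) and $\rho$ (the penalty) on it, such that

- (i) $\Omega(\phi(\theta))\le\rho(\theta)$ for all $\theta$;
- (ii) $\rho(\theta_0)=0$ for some $\theta_0$.

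Its objective is $f(\theta)=F(\phi(\theta))+\beta\rho(\theta)$.

The maps may depend on $X$ in any way and need not be efficiently computable. They are fixed before $F$ and $\beta$ are chosen. Smooth constraints with independent active gradients can be absorbed into the manifold, using squared slack variables for inequalities. Conditions (i) and (ii) hold automatically for any reformulation whose minimum is attained and equals $p^*$ for every loss (Appendix A.1).

A *second-order point* has zero gradient and positive semidefinite Hessian. The *ratio* of a factorization is the least $\Gamma\in[1,\infty]$ such that $f(\theta)\le\Gamma p^*$ for every loss, every $\beta>0$ and every second-order point $\theta$. Thus $\Gamma-1$ is the worst relative optimality gap. We call the factorization *benign* if $\Gamma=1$.

A *pencil of order $k$* is a linear map $\Lambda\mapsto A(\Lambda)$ into symmetric $k\times k$ matrices. It is *admissible* if $\lambda_{\max}(A(\Lambda))\le\Omega^*(\Lambda)$ for all $\Lambda$. By symmetry, this gives $\|A(\Lambda)\|\le\Omega^*(\Lambda)$. Its *distortion* $\alpha(A)$ is the least $\alpha\ge1$ with

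$$\Omega^*(\Lambda)\le\alpha\,\lambda_{\max}(A(\Lambda))\quad\text{for all }\Lambda,$$

or $\infty$ if there is none. The *BM factorization* of an admissible pencil has variable $R\in\mathbb R^{k\times k}$ and is defined by

$$\langle\Lambda,\phi(R)\rangle=\tfrac12\operatorname{tr}(R^\top A(\Lambda)R),\qquad \rho(R)=\tfrac12\|R\|_F^2. \tag{4}$$

For example, the *dilation* $\begin{bmatrix}0&G^\top\Lambda\\ \Lambda^\top G&0\end{bmatrix}$ has largest eigenvalue $\|G^\top\Lambda\|$, and (4) becomes the linear network $GUV^\top$. Block-diagonal sums of dilations give gated networks.

## 3 SMOOTH FACTORIZATIONS OF CONVEX NEURAL NETWORKS

### 3.1 MLPs

Our first theorem applies to every regularizer with a compact, convex, symmetric unit ball.

**Theorem 3.1.**

*(a) Every smooth factorization with $k$ parameters and ratio $\Gamma$ yields an admissible pencil of order $k$ with $\alpha(A)\le\Gamma$. If $\nabla^2\rho(\theta_0)\succ0$, this remains true when $\Gamma$ is measured over strict local minima only.*

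*(b) For every admissible pencil of order $k$, (4) is a smooth factorization with $k^2$ parameters and ratio at most $\alpha(A)$.*

Hence curved parameter spaces and terms of degree above two never improve on a BM factorization of squared size. The extra condition in (a) holds for ordinary weight decay, so in that case our lower bounds produce spurious strict local minima.

**Corollary 3.1.1.** *A benign smooth factorization exists if and only if $\Omega^*=\lambda_{\max}\circ A$ for some pencil $A$, that is, if and only if the dual unit ball is a spectrahedron.*

Linear and gated networks pass this test. A ReLU program passes it only when it is a gated program in disguise.

**Theorem 3.2.** *A convex ReLU program has a benign smooth factorization if and only if*

$$\Omega(Z)=\min\Big\{\sum_l\|Z_l\|_*:\ \sum_lG_lZ_l=Z\Big\} \tag{5}$$

*for finitely many matrices $G_l$. Each $G_l$ can be taken to be $M_j\Pi$, where $\Pi$ is the orthogonal projector onto the span of a face of $K_j$.*

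**Corollary 3.2.1.** *For any $c\ge1$, the ReLU MLP has a benign smooth factorization if and only if no two nonzero rows of $X$ form an angle in $(0^\circ,120^\circ)$.*

Such datasets contain at most three distinct directions. We therefore turn to approximation, beginning with whitened data, $XX^\top=I_n$. For one output, the dual norm is then

$$N_0(\lambda)=\max\{\|\lambda_+\|,\|\lambda_-\|\}, \tag{6}$$

and $\Omega(z)=\|z_+\|+\|z_-\|$. This regularizer needs only two second-order cones and $O(n)$ linear constraints.

**Theorem 3.3.** *Let $XX^\top=I_n$ and $c\ge1$. Every smooth factorization of the ReLU MLP with $k$ parameters has*

$$\Gamma\ \ge\ \sqrt2-8\Big(\frac{\log 3k}{n}\Big)^{1/4}. \tag{7}$$

*There is one with $(n+c)^2$ parameters and $\Gamma\le\sqrt2$. For $0<\epsilon\le1$, there is one with at most $(c+1)^2(9/\epsilon)^{2n}$ parameters and $\Gamma\le1+\epsilon$.*

For fixed $c$, every constant ratio in $(1,\sqrt2)$ therefore costs $e^{\Theta(n)}$ parameters. The lower bound also holds for random inputs.

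**Corollary 3.3.1.** *For each $\epsilon\in(0,1)$ there is $\tau>0$ with the following property. If $X$ has independent standard Gaussian entries, then with probability at least $1-2e^{-\tau d}$, every smooth factorization of the ReLU MLP with $\Gamma\le\sqrt2-\epsilon$ has at least $\frac13e^{\tau\min\{n,d\}}$ parameters.*

The reason for (7) is that $N_0$ detects skewness. It is about $\sqrt{n/2}$ on random signs, but nearly $\sqrt n$ on centered unit-variance coordinates with rare positive spikes. A pencil of subexponential order cannot show this difference.

**Lemma 3.4.** *Let $A$ be a pencil of order $k$ on $\mathbb R^n$ with $\|A(\lambda)\|\le N_0(\lambda)$. Let $\xi$ have independent, identically distributed, two-valued coordinates with mean zero, variance one and third moment $\kappa$. For every integer $p\ge1$,*

$$\big(\mathbb E\|A(\xi)\|^{2p}\big)^{1/2p}\le k^{1/2p}\Big(\sqrt{n/2}+(1+|\kappa|)\sqrt p\Big).$$

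The gap becomes polynomial when each orthonormal sample is replaced by two copies, shifted slightly along a common direction.

**Theorem 3.5.** *On every dataset, the ReLU MLP has a smooth factorization with at most $(n+c)^2$ parameters and $\Gamma\le\sqrt n$. It is a linear network on fixed features.*

*Conversely, let $n=2r$ and take the samples $e_i\pm r^{-1/2}e_0\in\mathbb R^{r+1}$, $1\le i\le r$. Every smooth factorization with $k$ parameters then has*

$$\Gamma\ge\sqrt{\frac{n}{32\log 2k}}. \tag{8}$$

*On this dataset with $c=1$, there is a norm $\hat\Omega$ with a second-order cone description of size $O(n)$ such that $\Omega\le\hat\Omega\le7\Omega$.*

Here a convex program of linear size achieves ratio 7, while a smooth factorization with any constant ratio needs exponential size.

### 3.2 CNNs

Let $X_i\in\mathbb R^{K\times h}$ hold the patches of image $i$, and let $P_a\in\mathbb R^{a\times K}$ be a pooling matrix. The output on image $i$ is $\sum_jW_{2j}P_a(X_iw_{1j})_+$. With global average pooling the dual regularizer has the form (3), so Theorem 3.2 applies to every dataset. For general pooling, a subset of the images can force a gap.

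**Corollary 3.5.1.** *Suppose $P_a\mathbf 1\ne0$ and the dataset contains constant images $X_i=\mathbf 1x_i^\top$, $i\in I$. Then the impossibility in Corollary 3.2.1 and the bounds (7) and (8), with $n=|I|$, hold for the ReLU CNN whenever $(x_i)_{i\in I}$ satisfies their respective hypotheses.*

### 3.3 MULTI-HEAD SELF-ATTENTION

For a sequence $X_i\in\mathbb R^{s\times d}$, the output is $\sum_j\sigma(X_iW_{1j}X_i^\top)X_iW_{2j}\in\mathbb R^{s\times c}$, with Frobenius weight decay. When $\sigma$ is linear, $\Omega^*$ is the operator norm of a matrix linear in $\Lambda$. Corollary 3.1.1 then agrees with the benign landscape found by Sahiner et al. (2024). With ReLU, one sequence is enough to destroy this property.

**Corollary 3.5.2.** *Suppose one training sequence has $s\ge2$ orthonormal tokens. Then ReLU self-attention has no benign smooth factorization, and (7) holds with $s$ in place of $n$.*

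## 4 THE RELATIVE OPTIMALITY GAP BEYOND THE ZERO NETWORK

Theorem 3.1 finds its bad point at $\theta_0$. The same obstruction occurs at nonzero networks that fit some samples and classes and have yet to learn the others.

**Proposition 4.1.** *Let $XX^\top=I_n$ and $c\ge2$, and let $Z_0$ vanish on its first column and on $r\ge1$ rows. For the ReLU MLP, replace condition (ii) by the existence of $\theta_0$ with $\phi(\theta_0)=Z_0$ and $\rho(\theta_0)=\Omega(Z_0)$. Then (7) holds with $r$ in place of $n$.*

One could instead avoid representing such networks exactly. If the derivatives stay bounded, an approximate spurious point remains.

**Proposition 4.2.** *Let $\phi,\rho$ be $C^2$ on $\mathbb R^k$ and satisfy (i), with $\rho(\theta_0)\le\delta$. Suppose that whenever $\Omega^*(\Lambda)\le1$, the function $\rho-\langle\Lambda,\phi\rangle$ has $L$-Lipschitz gradient and $M$-Lipschitz Hessian on the closed unit ball around $\theta_0$. Suppose every admissible pencil of order $k$ has distortion greater than $a\ge1$.*

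*If $0<\epsilon<\frac12$ and $0<\delta\le\min\{L,M,\epsilon/a\}$, then for $\beta=1$ and some loss,*

$$\|\nabla f(\theta_0)\|\le6a\sqrt{L\delta},\qquad \nabla^2f(\theta_0)\succeq-5(M^2\delta)^{1/3}I,\qquad f(\theta_0)\ge1-\epsilon,\qquad p^*\le\frac{1+\epsilon}{a}.$$

Exact spurious points need not exist in this setting. If $\phi$ is the identity and $\rho$ is smooth and convex with $\Omega\le\rho\le\Omega+\delta$, every stationary point has additive error at most $\beta\delta$. Our results do not exclude such smoothing. They also do not cover nonsmooth parametrizations, or optimality tests that maximize a quadratic over a cone.

## 5 CONCLUSION

A smooth factorization can guarantee exactly what a matrix pencil of comparable size can approximate, and BM attains that guarantee. This accounts for the benign landscapes of linear and gated networks. For ReLU networks the worst-case gap is positive on all but degenerate datasets, and it can be polynomial even when a small convex program is accurate to a constant factor. In this sense, convex reformulation is exponentially more powerful than smooth overparametrization.

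## REFERENCES

- F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv, 2008.
- E. Boursier, M. Bowditch, M. Englert, R. Lazić. Favorability of loss landscape with regularization requires both large overparametrization and initialization. arXiv:2505.22578, 2025.
- T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. GAFA, 2024.
- S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program., 2003.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- J. W. Helton, V. Vinnikov. Linear matrix inequality representation of sets. CPAM, 2007.
- P. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. CSDA, 2017.
- A. Hora, N. Obata. *Quantum Probability and Spectral Analysis of Graphs.* Springer, 2007.
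- M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim., 2010.
- S. Kim, M. Pilanci. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. ICML, 2024.
- P. Kothari, A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
- J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015.
- E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.
- A. McRae, R. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
- A. Mishkin, A. Sahiner, M. Pilanci. Fast convex optimization for two-layer ReLU networks. ICML, 2022.
- W. Ouyang, T. K. Pong, M.-C. Yue. Burer-Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349, 2025.
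- M. Pilanci, T. Ergen. Neural networks are convex regularizers. ICML, 2020.
- C. Poon, G. Peyré. Smooth bilevel programming for sparse regularization. NeurIPS, 2021.
- A. Sahiner et al. Vector-output ReLU neural network problems are copositive programs. ICLR, 2021.
- A. Sahiner et al. Unraveling attention via convex duality. ICML, 2022.
- A. Sahiner et al. Scaling convex neural networks with Burer-Monteiro factorization. ICLR, 2024.
- N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. Studia Math., 1974.
- J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

## A PROOFS

### A.1 PRELIMINARY RESULTS

We use three published results.

- **John's theorem.** A compact symmetric convex set in $\mathbb R^n$ lies between $\mathcal E$ and $\sqrt n\,\mathcal E$ for some centered, possibly degenerate, ellipsoid $\mathcal E$.
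- **Matrix concentration** (Tropp, 2015, Theorems 4.1.1 and 6.1.1). Let $S$ be a sum of independent, centered, symmetric $k\times k$ matrices of norm at most $b$, and let $v=\|\mathbb ES^2\|$. Then $\mathbb E\|S\|\le\sqrt{2v\log2k}+\frac b3\log 2k$. For fixed matrices with independent random signs, the second term can be dropped.
- **Gaussian singular values** (Davidson & Szarek, 2001). For $r\le d$, all singular values of an $r\times d$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.

**Restriction.** Restricting $\Lambda$ to a subspace preserves admissibility and cannot increase distortion. By Theorem 3.1(a), a lower bound on the distortion of pencils on any subspace is therefore a lower bound on $\Gamma$. For (2) and (3) we write $N(\lambda)=\Omega^*(\lambda e_1^\top)$. Then

$$\Omega^*(\Lambda)=\max_{\|v\|=1}N(\Lambda v). \tag{9}$$

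**Test losses.** For $0<\epsilon<\frac12$, let $\psi$ be the convolution of $(1-t)_+$ with a smooth symmetric probability density supported in $[-\epsilon,\epsilon]$. It is smooth, convex and at least $(1-t)_+$. It equals $1-t$ for $t\le1-\epsilon$ and vanishes for $t\ge1+\epsilon$.

Given $\Lambda$ and $T>0$, take $\beta=1$ and $F(Z)=T\psi(\langle\Lambda,Z\rangle/T)$. Then

$$f=T+\rho-\langle\Lambda,\phi\rangle\quad\text{wherever }\langle\Lambda,\phi\rangle<(1-\epsilon)T. \tag{10}$$

If $\Omega^*(\Lambda)=a>0$, scale a maximizer in the definition of $\Omega^*$ until $F$ vanishes. This gives

$$p^*\le(1+\epsilon)T/a. \tag{11}$$

These losses also justify the remark after Definition 2.1. If $\Omega^*(\Lambda)\le1$, then $p^*\ge T$. If $\min f=p^*$ for all losses, (10) with large $T$ gives $\rho\ge\langle\Lambda,\phi\rangle$ for every such $\Lambda$, which is (i). The loss $F=0$ gives (ii).

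**Lemma A.1.** *Let $H$ be symmetric of order $k$, and let $B$ be a pencil with $B(\Lambda)\preceq H$ whenever $\Omega^*(\Lambda)\le1$. There is an admissible pencil $A$ of order $k$ with the following property. For each $1\le a<\alpha(A)$, there are $\Lambda$ and $\mu>0$ with $\Omega^*(\Lambda)=a$ and $H-B(\Lambda)\succeq\mu H\succeq0$.*

*Proof.* For $\Omega^*(\Lambda)\le1$, both $H+B(\Lambda)$ and $H-B(\Lambda)$ are positive semidefinite. Hence $H\succeq0$, and both matrices vanish on $\ker H$. By linearity, every $B(\Lambda)$ vanishes on $\ker H$.

Set $A=(H^\dagger)^{1/2}B(H^\dagger)^{1/2}$, so that $B=H^{1/2}AH^{1/2}$. We have $A(\Lambda)\preceq I$ whenever $\Omega^*(\Lambda)\le1$, so $A$ is admissible.

If $a<\alpha(A)$, some $\Lambda$ has $\Omega^*(\Lambda)>a\lambda_{\max}(A(\Lambda))$. Here $\Omega^*(\Lambda)>0$, since otherwise $A(\Lambda)=0$. Rescale so that $\Omega^*(\Lambda)=a$, and take $\mu=1-\lambda_{\max}(A(\Lambda))$. $\square$

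**Lemma A.2.** *If a seminorm $N=\lambda_{\max}\circ A$ equals $\|G^\top\lambda\|$ on a nonempty open set, then $N(\lambda)\ge\|G^\top\lambda\|$ for all $\lambda$.*

*Proof.* The polynomial $\det(\|G^\top\lambda\|^2I-A(\lambda)^2)$ vanishes on an open set, and hence everywhere. Thus $\|G^\top\lambda\|\le\|A(\lambda)\|=N(\lambda)$. $\square$

### A.2 PROOF OF THEOREM 3.1 AND COROLLARY 3.1.1

*Proof of (a).* Conditions (i) and (ii) give $\phi(\theta_0)=0$. For $\Omega^*(\Lambda)\le1$, the function $\rho-\langle\Lambda,\phi\rangle$ is nonnegative and vanishes at $\theta_0$. Its gradient there is zero and its Hessian is positive semidefinite. Such $\Lambda$ fill a neighborhood of zero, so the first derivatives of both $\rho$ and $\phi$ vanish at $\theta_0$.

In a chart, put $H=\nabla^2\rho(\theta_0)$ and $B(\Lambda)=\nabla^2\langle\Lambda,\phi\rangle(\theta_0)$, and apply Lemma A.1. If $\alpha(A)=1$, there is nothing to prove. Otherwise fix $1\le a<\alpha(A)$ and use the test loss for the resulting $\Lambda$, with $T=1$.

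By (10), $f(\theta_0)=1$, $\nabla f(\theta_0)=0$ and $\nabla^2f(\theta_0)\succeq\mu H$. So $\theta_0$ is a second-order point, and it is a strict local minimum if $H\succ0$. By (11), $\Gamma\ge a/(1+\epsilon)$. Let $\epsilon\to0$ and $a\to\alpha(A)$.

*Proof of (b).* Admissibility gives (i), and $R=0$ gives (ii). Assume $\alpha=\alpha(A)<\infty$. Let $R$ be a second-order point, and put

$$\Lambda=-\nabla F(\phi(R)),\qquad S=\beta I-A(\Lambda).$$

Stationarity says that $SR=0$, and hence $\langle\Lambda,\phi(R)\rangle=\beta\rho(R)$.

If $R$ is invertible, then $S=0$. Otherwise take a unit vector $z\in\ker R$. The derivative of $\phi$ in any direction $wz^\top$ is zero, so the second derivative of $f$ in that direction is $w^\top Sw$. In both cases $S\succeq0$, and therefore $\Omega^*(\Lambda)\le\alpha\beta$.

Convexity and nonnegativity of $F$ now give, for every $Z$,

$$f(R)=F(\phi(R))+\langle\Lambda,\phi(R)\rangle\le F(Z)+\langle\Lambda,Z\rangle\le\alpha\big(F(Z)+\beta\Omega(Z)\big).$$

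Corollary 3.1.1 is the case $\alpha=\Gamma=1$. $\square$

### A.3 PROOF OF THEOREM 3.2

*Proof.* By duality, (5) is equivalent to $\Omega^*(\Lambda)=\max_l\|G_l^\top\Lambda\|$. This is the largest eigenvalue of a block-diagonal sum of dilations, which proves sufficiency.

For necessity, Corollary 3.1.1 gives $N=\lambda_{\max}\circ A$. We may assume $N\not\equiv0$. When $N(\lambda)>0$, a maximizer $u$ of $|\lambda^\top M_ju|$ in (3) has unit norm and lies in the relative interior of some face of $K_j$. Let $\Pi$ project onto the span of that face. The Lagrange condition gives $\Pi M_j^\top\lambda=\pm N(\lambda)u$. Hence $N(\lambda)=\|G^\top\lambda\|$ for $G=M_j\Pi$.

The finitely many closed sets $\{\lambda:N(\lambda)=\|G^\top\lambda\|\}$ therefore cover the dense open set $\{N>0\}$. Discard those with empty interior. The remaining union is closed and dense, so it is all of $\mathbb R^n$.

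By Lemma A.2, the remaining matrices $G_l$ satisfy $N(\lambda)=\max_l\|G_l^\top\lambda\|$. Equation (9) completes the proof. $\square$

### A.4 PROOF OF COROLLARY 3.2.1

*Proof.* Suppose two rows form an angle $\omega\in(0^\circ,120^\circ)$. Restrict $N$ to their coordinates, and rescale these coordinates so that the rows $x_1,x_2$ are unit vectors. For $\lambda\ge0$,

$$N(\lambda)=\max\{\lambda_1,\ \lambda_2,\ \|\lambda_1x_1+\lambda_2x_2\|\}.$$

Since $\|x_1+x_2\|>1$, the last term is the largest near $(1,1)$. If a benign factorization existed, Lemma A.2 would give $N(1,-1)\ge\|x_1-x_2\|$.

Put $t=(\cos\omega)_+<1$. The inequality $a_+-b_+\le(a-tb)_+$, applied in both orders, gives

$$N(1,-1)\le\|x_1-tx_2\|<\|x_1-x_2\|.$$

This is a contradiction.

Conversely, suppose the distinct unit directions $g_l$ of the nonzero rows have pairwise inner products at most $-\frac12$. A sum of $m$ of them has squared norm at most $m-\binom m2\le1$. Hence $\sum_l(g_l^\top u)_+\le1$ for $\|u\|\le1$. Moreover,

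$$(Xu)_+=\sum_l(g_l^\top u)_+\,(Xg_l)_+.$$

Thus $\Omega^*(\Lambda)=\max_l\|\Lambda^\top(Xg_l)_+\|$, which is the largest eigenvalue of a block-diagonal sum of dilations. $\square$

### A.5 PROOF OF LEMMA 3.4

*Proof.* The monomials $\xi^S=\prod_{i\in S}\xi_i$ are orthonormal. Since $\xi_i$ takes two values, $\xi_i^2=1+\kappa\xi_i$. Therefore

$$\xi_i\,\xi^S=\begin{cases}\xi^{S\cup\{i\}},& i\notin S,\\ \xi^{S\setminus\{i\}}+\kappa\,\xi^S,& i\in S.\end{cases} \tag{12}$$

Let $\mathcal H$ be the space of functions $g=\sum_{|S|\le p}\xi^Sg_S$ with $g_S\in\mathbb R^{k\times k}$. Give it the norm

$$\|g\|_2^2=\mathbb E\|g\|_F^2=\sum_S\|g_S\|_F^2.$$

Let $T_\xi$ be left multiplication by $A(\xi)$, followed by orthogonal projection onto $\mathcal H$. By (12), $A(\xi)^j\in\mathcal H$ for $j\le p$. Hence $T_\xi^pI=A(\xi)^p$, and

$$\mathbb E\|A(\xi)\|^{2p}\le\|T_\xi^pI\|_2^2\le k\|T_\xi\|^{2p}. \tag{13}$$

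Define $T_\varepsilon$ in the same way for a vector $\varepsilon$ of uniform signs, whose third moment is zero. Identify the two spaces through their coefficients $g_S$. By (12),

$$T_\xi=T_\varepsilon+\kappa D,\qquad (Dg)_S=A(\mathbf 1_S)\,g_S.$$

Since $N_0(\mathbf 1_S)=\sqrt{|S|}$, we have $\|D\|\le\sqrt p$.

It remains to bound $T_\varepsilon$. Put $Y=\sum_i\varepsilon_i$, so that $N_0(\varepsilon)^2=(n+|Y|)/2$. For $g$ of degree at most $p$ in $\varepsilon$,

$$(Yg)_S=\sum_{i\in S}g_{S\setminus\{i\}}+\sum_{i\notin S}g_{S\cup\{i\}}.$$

The first sum has at most $p+1$ nonzero terms, and each coefficient of $g$ occurs in it for at most $n$ sets $S$. The second has at most $n$ terms, and each coefficient occurs in it for at most $p$ sets $S$. Cauchy-Schwarz gives $\|Yg\|_2\le2\sqrt{n(p+1)}\,\|g\|_2$. Consequently,

$$\|T_\varepsilon g\|_2^2\le\mathbb E\big[N_0(\varepsilon)^2\|g\|_F^2\big]\le\frac n2\|g\|_2^2+\frac12\|Yg\|_2\|g\|_2\le\Big(\frac n2+\sqrt{n(p+1)}\Big)\|g\|_2^2.$$

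As $p+1\le2p$, this gives $\|T_\varepsilon\|\le\sqrt{n/2}+\sqrt p$. Substitute both bounds into (13). $\square$

### A.6 PROOF OF THEOREM 3.3 AND COROLLARY 3.3.1

*Lower bound.* Since $X$ maps the unit ball onto the unit ball, $N=N_0$. Let $A$ be admissible for $N_0$, with order $k$ and finite distortion $\alpha$. Put $\eta=(\log(3k)/n)^{1/4}$. We may assume $\eta\le\frac12$, since otherwise (7) is trivial.

Let $\xi_i=\sqrt{(1-\eta)/\eta}$ with probability $\eta$, and $\xi_i=-\sqrt{\eta/(1-\eta)}$ otherwise. Then

$$0\le\kappa=\frac{1-2\eta}{\sqrt{\eta(1-\eta)}}\le\eta^{-1/2},\qquad \mathbb EN_0(\xi)^2\ge\mathbb E\|\xi_+\|^2=(1-\eta)n.$$

Choose $p=\lceil\log(3k)/\eta\rceil\le2\eta^3n$. Using $N_0\le\alpha\|A\|$, monotonicity of moments and Lemma 3.4,

$$\sqrt{(1-\eta)n}\le\alpha\, e^{\eta/2}\Big(\sqrt{n/2}+2\sqrt{p/\eta}\Big)\le\alpha\, e^{\eta/2}(1+4\eta)\sqrt{n/2}.$$

Hence $\alpha\ge\sqrt2\,(1-\frac{11}2\eta)\ge\sqrt2-8\eta$. Theorem 3.1(a) gives (7).

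*Upper bounds.* By (6) and (9), $\|\Lambda\|/\sqrt2\le\Omega^*(\Lambda)\le\|\Lambda\|$. The dilation of $\Lambda/\sqrt2$ is thus admissible, with order $n+c$ and distortion at most $\sqrt2$.

Next take an $(\epsilon/3)$-net $\mathcal N$ of the nonnegative unit vectors, with $|\mathcal N|\le(9/\epsilon)^n$. Then

$$\Omega^*(\Lambda)\ge\max_{h\in\mathcal N}\|\Lambda^\top h\|\ge\Big(1-\frac{\sqrt2\epsilon}3\Big)\Omega^*(\Lambda)\ge\frac{\Omega^*(\Lambda)}{1+\epsilon}.$$

The corresponding sum of dilations has order $(c+1)|\mathcal N|$. Apply Theorem 3.1(b) to both pencils.

*Gaussian data.* Put $\zeta=\epsilon/16$ and $r=\min\{n,\lfloor\zeta^2d\rfloor\}$. We take $\tau=\zeta^6/2$, so the probability statement is empty unless $\zeta^2d\ge1$. In that case $r\ge\frac12\zeta^2\min\{n,d\}$.

With probability at least $1-2e^{-\zeta^2d/2}$, the first $r$ rows have all singular values in $[(1-2\zeta)\sqrt d,(1+2\zeta)\sqrt d]$. On these coordinates, $N$ then lies between the same two multiples of $N_0$. Rescaling the pencil and using the lower bound above gives

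$$\Gamma\ge\sqrt2\,(1-4\zeta)-8(\log(3k)/r)^{1/4}.$$

If $\Gamma\le\sqrt2-\epsilon$, it follows that $\log3k\ge\zeta^4r\ge\tau\min\{n,d\}$. $\square$

### A.7 PROOF OF THEOREM 3.5

*Proof.* Apply John's theorem to $\operatorname{conv}\{\pm(Xu)_+:\|u\|\le1\}$. It gives $G\in\mathbb R^{n\times n}$ with $\|G^\top\lambda\|\le N(\lambda)\le\sqrt n\|G^\top\lambda\|$. By (9), the dilation of $G^\top\Lambda$ is admissible with distortion at most $\sqrt n$. Theorem 3.1(b) gives the upper bound.

For the stated dataset put $\delta=r^{-1/2}$. Write the dual coordinate of the sample $e_i\pm\delta e_0$ as $a_i\pm b_i$, and write $u=(t,w)$. Then $\lambda^\top(Xu)_+$ equals

$$\sum_ia_i\big[(w_i+\delta t)_++(w_i-\delta t)_+\big]+\sum_ib_i\big[(w_i+\delta t)_+-(w_i-\delta t)_+\big].$$

For $\|u\|\le1$, the first brackets form a vector of norm at most $2(\|w\|+|t|)\le2\sqrt2$. Each second bracket has absolute value at most $2\delta$. Thus

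$$N(a,b)\le N_1(a,b):=2\sqrt2\|a\|+2\delta\|b\|_1. \tag{14}$$

Taking $t=0$ gives $N(a,b)\ge2N_0(a)\ge\sqrt2\|a\|$. Next take $t=1/\sqrt2$ and $w=\delta t\,y$ for a sign vector $y$. This is a unit vector, and its value is $\delta t\sum_i(a_i+b_i)(1+y_i)$. Comparing $y$ with $-y$ gives

$$N(a,b)\ge\delta\|a+b\|_1/\sqrt2. \tag{15}$$

Restrict an admissible pencil to $a=0$, and write it as $\sum_ib_iA_i$. By (14), $\|A_i\|\le2\delta$. Matrix concentration provides a sign vector $b$ with $\|\sum_ib_iA_i\|\le2\delta\sqrt{2r\log2k}$. By (15), $N(0,b)\ge\delta r/\sqrt2$. The distortion is therefore at least $\frac14\sqrt{r/\log2k}$, which is (8).

Finally, $\delta\|a\|_1\le\|a\|$, so the two lower bounds on $N$ give $\delta\|b\|_1\le3N/\sqrt2$. Hence $N\le N_1\le(2+3\sqrt2)N\le7N$. Let $z^\pm$ be the outputs on the two groups of samples. The dual norm of $N_1/7$ is

$$\hat\Omega(z)=7\max\Big\{\frac{\|z^++z^-\|}{2\sqrt2},\ \frac{\|z^+-z^-\|_\infty}{2\delta}\Big\},$$

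and it has the required properties. $\square$

### A.8 PROOFS OF COROLLARIES 3.5.1 AND 3.5.2

*Proof.* For the CNN, restrict $\Lambda$ to the first output of the constant images. The dual seminorm becomes

$$\max_{\|u\|\le1}\Big\|\sum_{i\in I}\lambda_iP_a(X_iu)_+\Big\|=\|P_a\mathbf 1\|\max_{\|u\|\le1}\Big|\sum_{i\in I}\lambda_i(x_i^\top u)_+\Big|.$$

This is a positive multiple of the MLP seminorm. The pencil bounds of Appendices A.4, A.6 and A.7 apply to it.

For self-attention, restrict $\Lambda$ to the first output column of the given sequence. The matrices $W=X_iW_1X_i^\top$ and vectors $w=X_iW_2e_1$ range over their full Frobenius and Euclidean unit balls. The dual seminorm is therefore

$$\max_{W,w}\lambda^\top W_+w=\max_{\|w\|\le1}\|(\lambda w^\top)_+\|_F=\max_{\|w\|\le1}\sqrt{\|\lambda_+\|^2\|w_+\|^2+\|\lambda_-\|^2\|w_-\|^2}=N_0(\lambda).$$

This is the MLP norm of $s$ orthonormal samples, so Appendices A.4 and A.6 apply. $\square$

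### A.9 PROOF OF PROPOSITION 4.1

*Proof.* On whitened data, $\Omega^*(\Lambda)=\max\{\|\Lambda^\top h\|:h\ge0,\ \|h\|\le1\}$. Choose $\Lambda_0$ with $\Omega^*(\Lambda_0)\le1$ and $\langle\Lambda_0,Z_0\rangle=\Omega(Z_0)$. Setting its first column and the $r$ given rows to zero preserves both properties. For $\lambda$ supported on those rows,

$$\Omega^*(\Lambda_0+\lambda e_1^\top)=\max\{\Omega^*(\Lambda_0),N_0(\lambda)\}.$$

Put $\rho'=\rho-\langle\Lambda_0,\phi\rangle$. Whenever $N_0(\lambda)\le1$, the function $\rho'-\langle\lambda e_1^\top,\phi\rangle$ is nonnegative and vanishes at $\theta_0$. The argument of Appendix A.2 therefore gives an admissible pencil $A$ of order $k$ for $N_0$ on $\mathbb R^r$.

For each $1\le a<\alpha(A)$, that argument also gives $\Lambda=\Lambda_0+\lambda e_1^\top$ with $\Omega^*(\Lambda)=a$, such that $\theta_0$ is a second-order point of $\rho-\langle\Lambda,\phi\rangle$ with value zero. Use the test loss with $T>2\Omega(Z_0)$. By (10) and (11), $\Gamma\ge a/(1+\epsilon)$. Hence $\Gamma\ge\alpha(A)$, and Appendix A.6 bounds $\alpha(A)$. $\square$

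### A.10 PROOF OF PROPOSITION 4.2

*Proof.* Write $g_\Lambda=\rho-\langle\Lambda,\phi\rangle$. For $\Omega^*(\Lambda)\le1$, we have $g_\Lambda\ge0$ and $g_\Lambda(\theta_0)\le2\delta$. All derivatives below are taken at $\theta_0$. For $0<t\le1$ and a unit vector $h$, Taylor's theorem gives

$$0\le2\delta-t\|\nabla g_\Lambda\|+\tfrac L2t^2,\qquad 0\le4\delta+t^2h^\top\nabla^2g_\Lambda h+\tfrac M3t^3.$$

The second inequality comes from adding the expansions at $\theta_0\pm th$. Take $t=\sqrt{\delta/L}$ in the first and $t=(\delta/M)^{1/3}$ in the second. With $\nu=5(M^2\delta)^{1/3}$, we obtain $\|\nabla g_\Lambda\|\le3\sqrt{L\delta}$ and $\nabla^2g_\Lambda\succeq-\nu I$.

Apply Lemma A.1 with $H=\nabla^2\rho+\nu I$ and $B(\Lambda)=\nabla^2\langle\Lambda,\phi\rangle$. It gives $\Lambda$ with $\Omega^*(\Lambda)=a$ and $\nabla^2g_\Lambda\succeq-\nu I$. Since $g_\Lambda=a\,g_{\Lambda/a}-(a-1)g_0$, we also have $\|\nabla g_\Lambda\|\le6a\sqrt{L\delta}$.

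Finally, $\langle\Lambda,\phi(\theta_0)\rangle\le a\delta\le\epsilon$. Equations (10) and (11) with $T=1$ give all four claims. $\square$

## B ADDITIONAL THEORETICAL RESULTS

Sahiner et al. (2024) also factorize regularizers built from arbitrary norms. For symmetric norms, we show that sparse-plus-ridge penalties are optimal up to logarithms.

Let $\Omega$ be a norm on $\mathbb R^n$ that is invariant under permutations and sign changes, scaled so that $\Omega^*(e_1)=1$. Define

$$\sigma_*=\min_{\lambda\ne0}\frac{\Omega^*(\lambda)}{\|\lambda\|},\qquad N_*(\lambda)=\max\{\|\lambda\|_\infty,\sigma_*\|\lambda\|\},\qquad \Delta=\max_{\lambda\ne0}\frac{\Omega^*(\lambda)}{N_*(\lambda)}.$$

The dual of $N_*$ is $\min_{z=z_1+z_2}\big(\|z_1\|_1+\|z_2\|/\sigma_*\big)$.

**Theorem B.1.** *There is an absolute constant $C$ such that every smooth factorization of $\Omega$ with $k$ parameters has*

$$\Gamma\ge\frac{\Delta}{C\log(2n)\log(2k)}.$$

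*Some smooth factorization with at most $(n+1)^4$ parameters has $\Gamma\le\Delta$. Both statements also hold for the norm on $n\times n$ matrices obtained by applying $\Omega$ to the singular values.*

*Proof.* We have $N_*\le\Omega^*$, and $N_*$ is the largest eigenvalue of a pencil of order $3n+1$. Its matrix version $\max\{\|\Lambda\|,\sigma_*\|\Lambda\|_F\}$ has a pencil of order $(n+1)^2$. Theorem 3.1(b) gives the upper bounds.

For the lower bound, the matrix case reduces to the vector case by restricting to diagonal matrices. Let $A(\lambda)=\sum_i\lambda_iA_i$ be admissible with distortion $\alpha$, so that $\|A_i\|\le1$. Averaging $A(\lambda)^2$ over signed permutations of $\lambda$ gives $\frac{\|\lambda\|^2}n\sum_iA_i^2$. Hence $\|\sum_iA_i^2\|\le n\sigma_*^2$.

Fix an integer $1\le m\le n$. Let the coordinates of $\lambda$ be independent, each a uniform sign with probability $m/n$ and zero otherwise. A binomial variable with integer mean has that mean as a median, so $\mathbb E\,\Omega^*(\lambda)\ge\frac12\Omega^*(\mathbf 1_{[m]})$. Matrix concentration now gives

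$$\Omega^*(\mathbf 1_{[m]})\le2\alpha\Big(\sigma_*\sqrt{2m\log2k}+\tfrac13\log2k\Big)\le C'\alpha\log(2k)\,N_*(\mathbf 1_{[m]}).$$

Now sort any $\lambda$ by decreasing absolute value and split its coordinates into dyadic blocks. Both norms are monotone in the absolute values of the coordinates, so

$$\Omega^*(\lambda)\le\sum_{2^j\le n}|\lambda_{2^j}|\,\Omega^*(\mathbf 1_{[2^j]})\le C'\alpha\log(2k)(1+\log_2n)\,N_*(\lambda).$$

Theorem 3.1(a) completes the proof. $\square$

For the $\ell_p$ and Schatten-$p$ norms, $\Delta$ has order $n^{(1-1/p)(2/p-1)}$ when $1\le p\le2$, and $n^{1/2-1/p}$ when $p\ge2$. For fixed $p$, a polylogarithmic ratio at polynomial size is therefore possible only when $p=1$ or $p=2$.
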